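\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{exmp}{Example}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\Fb}{\overline{\mathbb{F}}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\pf}{\mathfrak{p}}
\newcommand{\hf}{\mathfrak{h}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bT}{\mathbf{T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Fr}{Fr}

\title[Bounded Violations of Rank Inequalities]{Bounded Violations of Rank Inequalities in $GL_d(\FF_p)$ and in Solvable Groups of Power-Free Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

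\begin{document}

\begin{abstract}
Linear rank inequalities hold for vector subspaces, but may fail for subgroups of a finite group. We prove that each of them, in any number of variables, holds for subgroups of $GL_d(\FF_p)$ up to a factor which depends on the inequality and on $d$, but not on the prime $p$. We prove the same for solvable groups, with a factor which depends only on the inequality and on the largest exponent in the prime factorization of the order. For supersolvable groups the inequality holds exactly, once all prime divisors of the order are large in terms of this exponent and of the number of variables.
\end{abstract}
\maketitle

%
%
\section{Introduction}

The entropy vector of discrete random variables $X_1,\ldots,X_n$ lists the joint entropies $h(A)=H(X_i,\ i\in A)$ for $A\subseteq\{1,\ldots,n\}$. Finite groups supply many such vectors. Given subgroups $G_1,\ldots,G_n$ of a finite group $G$, the cosets $X_i=gG_i$ of a uniformly random $g\in G$ satisfy
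\[
h(A)=\log\frac{|G|}{|G_A|},\qquad G_A=\bigcap_{i\in A}G_i,\quad G_\emptyset=G .
\]
Chan and Yeung \cite{CY} showed that multiples of these vectors approximate every entropy vector. Logarithms are natural throughout.

Subspaces $V_1,\ldots,V_n$ of a finite-dimensional vector space $V$ similarly give the vector $A\mapsto\dim V-\dim V_A$, where $V_A=\bigcap_{i\in A}V_i$. This is the rank function of their annihilators. We write $\Lc_n$ for the closed convex cone generated by these vectors over $\QQ$. A {\em linear rank inequality} is an inequality $\sum_Ac_Ah(A)\geq0$ satisfied by ranks of subspaces. We will only use that it holds on $\Lc_n$. Its {\em violation ratio} at $(G,G_1,\ldots,G_n)$ is
\[
\prod_A[G:G_A]^{-c_A}\ \leq\ \exp\Big(\dist(h,\Lc_n)\sum_A|c_A|\Big),
\]
where distances are taken in the maximum norm. The subgroups violate the inequality when this ratio exceeds $1$.

Violators are of interest because they give points of the entropy region which linear codes cannot reach. For the Ingleton inequality \cite{Ingleton} in four variables, Mao, Thill and Hassibi \cite{MTH} found violators in $PGL_2(\FF_q)$ and $GL_2(\FF_q)$, and Boston and Nan \cite{BN} found many more. Craven \cite{Craven} found supersolvable ones, of order $p^3(p-1)$. In five variables there are 24 further inequalities \cite{DFZ}. Markin, Thomas and Oggier \cite{MTO} proved that ten of them hold in groups of order $pq$, with partial results for order $p^2q$. They showed that $S_4$ violates two of the ten, with ratio $4/3$, and pointed to $PGL_2(\FF_q)$ for more examples. Further positive results are due to Paajanen \cite{Paajanen}, who showed that $p$-groups of class less than $p$ have the entropy vectors of abelian groups, and to Craven \cite{Craven}, who proved the Ingleton inequality for metacyclic groups.

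What matters for the entropy region is the size of a violation relative to $\log|G|$. The work just described thus leads to a quantitative question. If we fix the size of the matrices, or the exponents in the order of the group, can violations grow with the primes? We show that they cannot, for matrix groups over prime fields and for solvable groups. This holds for all linear rank inequalities at once.

\begin{thm}\label{thm:GL}
For all $n,d$ there is a constant $C=C(n,d)$ with the following property. If $p$ is a prime and $G$ is a quotient of a subgroup of $GL_d(\FF_p)$, then the entropy vector $h$ of any $n$ subgroups of $G$ satisfies
\[
\dist(h,\Lc_n)\leq C .
\]
\end{thm}

\begin{thm}\label{thm:solv}
For all $n,r$ there is a constant $C=C(n,r)$ with the following property. Let $G\neq1$ be a solvable group of order $p_1^{a_1}\cdots p_s^{a_s}$, with primes $p_1<\cdots<p_s$ and all $1\leq a_j\leq r$. Then the entropy vector $h$ of any $n$ subgroups of $G$ satisfies
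\[
\dist(h,\Lc_n)\leq \frac{C}{\log p_1}.
\]
If moreover $G$ is supersolvable and $p_1>C$, then $h\in\Lc_n$.
\end{thm}

The number $s$ of primes in Theorem \ref{thm:solv} is unrestricted. Both proofs use compactness, and do not give explicit constants.

Replacing a group by a Lie algebra is a familiar step. It underlies \cite{Paajanen}, and linearization by derivations in characteristic zero appears already in \cite{Ingleton}. The obstacle here is the interaction of different primes. A subgroup of $(\FF_p^\times)^d$ need not resemble an algebraic group, and its Sylow subgroups carry linear structure in characteristics other than $p$. We move the data at each prime $\ell$ to characteristic zero, with multiplicity proportional to $\log\ell$. We then embed the space which replaces $\FF_p^\times$ linearly into the space which replaces $\FF_p$. There is room for this because $p-1<p$, much as the proof for order $pq$ in \cite{MTO} rests on comparing the two primes. For non-split tori the room may fall short by $O(1/p)$, and in Theorem \ref{thm:solv} a sieve controls the sum of these losses.

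In Section \ref{sec:zero}, we develop the passage to characteristic zero.

In Section \ref{sec:GL}, we combine it with Nori's description \cite{Nori} of the subgroups of $GL_d(\FF_p)$ to prove Theorem \ref{thm:GL}.

Theorem \ref{thm:solv} is proved in Section \ref{sec:solv}.

Consequences for the search for violators, and the role of the hypotheses, are discussed in Section \ref{sec:viol}.

%
%
\section{Passing to Characteristic Zero}
\label{sec:zero}

We write $v_\ell$ for the valuation at a prime $\ell$, and $\Phi_e$ for the cyclotomic polynomial, of degree $\varphi(e)$. Ultraproducts are taken along a nonprincipal ultrafilter on the positive integers, to which ``almost all'' refers.

\begin{lem}\label{lem:descent}
Take finitely many finite-dimensional spaces, subspaces and linear maps over a field of characteristic zero. Derive finitely many further spaces from them by direct sums, sums, intersections, images and preimages, using integer combinations of composites of the maps. Then there is a system of the same shape over $\QQ$ in which all these dimensions are multiplied by one positive integer.
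\end{lem}

\begin{proof}
After choosing bases, the dimensions are determined by ranks of finitely many matrices. Their entries and the inverses of their nonzero minors generate a finitely generated $\QQ$-algebra. By the Nullstellensatz it maps to a number field, and this map preserves the ranks. Now restrict scalars to $\QQ$.
\end{proof}

Equalities of subspaces or of maps can be read from dimensions, so they are preserved too. Note also that $\Lc_n$ contains the rank functions over every field of characteristic zero.

\begin{lem}\label{lem:port}
Let $M$ be a finite-dimensional $\QQ$-space with an automorphism $\sigma$ such that $\sigma^k=1$, and put $M[e]=\ker\Phi_e(\sigma)$. For every integer $w\geq0$ there is a linear map $j:M\to\QQ^w$ such that the largest $\sigma$-stable subspace $M^0$ of $\ker j$ satisfies
\[
\dim M^0=\sum_{e\mid k}\max\big(0,\ \dim M[e]-\varphi(e)w\big).
\]
\end{lem}

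\begin{proof}
The semisimple ring $R=\QQ[x]/(x^k-1)$ contains each of its simple modules once. Hence some module homomorphism $\iota:M\to R^w$ has a kernel of the stated dimension. Let $j(m)$ be the constant coefficient of $\iota(m)$. The vectors $j(\sigma^im)$, $0\leq i<k$, are all the coefficients of $\iota(m)$, so $M^0=\ker\iota$.
\end{proof}

The next lemma compares $\ell$-adic valuations with orders of vanishing. It is a form of a known fact on valuations of points of a variety (compare Bieri and Groves \cite{BG}), and we prove the version we need.

\begin{lem}\label{lem:val}
Let $f_1,\ldots,f_m\in\ZZ[x_1,\ldots,x_N]$. There are constants $c_\ell\geq0$, zero for all but finitely many primes $\ell$, with the following property. Given $\ell$, $x\in\ZZ_\ell^N$ and $\epsilon>0$, there are a number field $K$, an integer $b\geq1$ and $y\in K[[t]]^N$ such that, for each $j$, either $f_j(x)$ and $f_j(y)$ both vanish, or neither does and
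\[
|v_t(f_j(y))/b-v_\ell(f_j(x))|\leq c_\ell+\epsilon .
\]
\end{lem}

\begin{proof}
We may fix the set $J$ of indices with $f_j(x)\neq0$. Consider an algebraically closed, nontrivially valued field of residue characteristic zero. Let $\Sigma$ be the set of vectors $(v(f_j(y)))_{j\in J}$, where $y$ is integral and $f_j(y)\neq0$ exactly for $j\in J$. These fields admit quantifier elimination in the language with a sort for the value group \cite{HHM}. Hence $\Sigma$ is a finite union of pieces defined by homogeneous integer linear equations and strict inequalities, the same for every such field. Discard the empty pieces. Write the closure of the $i$th piece in $\mathbb{R}^J$ as $\{\omega:B_i\omega\geq0\}$, by weakening the strict inequalities.

We claim that there is an integer $a\geq1$ such that, for all $\ell$ and $x$, the vector $\omega=(v_\ell(f_j(x)))_{j\in J}$ satisfies $B_i\omega\geq-v_\ell(a)$ coordinatewise for some $i$. If not, choose a counterexample for each $a=\nu!$ and take the ultraproduct of the fields $\QQ_\ell$. Divide its value group by the convex subgroup generated by the values of the positive integers. The resulting valued field has residue characteristic zero, so it embeds in a field as above. Thus $B_i\omega\geq0$ modulo that subgroup, for some $i$. This means that $B_i\omega\geq-v(a)$ for some integer $a\geq1$, a contradiction since $a\mid\nu!$ for almost all $\nu$.

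The distance from $\omega$ to $\{B_i\omega\geq0\}$ is at most a constant times the largest violation of these inequalities \cite{Hoffman}. It is thus at most some $c_\ell=O(v_\ell(a))$. Rational points of a piece are dense in its closure. Each of them is attained over the algebraic closure of $\QQ((t))$, which has value group $\QQ$ and is the union of the fields $K((t^{1/b}))$. Renaming $t^{1/b}$ as $t$ concludes the proof.
\end{proof}

We can now replace an arbitrary subgroup of a torus by a subspace. Fix $Y=\ZZ^N$ and $\sigma\in GL_N(\ZZ)$ with $\sigma^k=1$. For a $\sigma$-stable subgroup $Y'$ with $Y/Y'$ torsion-free, put, in additive notation,
\[
Y'(p)=\{y\in Y'\otimes\Fb_p^\times:\ p\sigma y=y\}.
\]

\begin{prop}\label{prop:torus}
Fix a finite family of such subgroups $Y'$. For every prime $p$ and every subgroup $S\leq Y(p)$, there are a real $\lambda>0$, an integer $w\geq0$ and a subspace $W\subseteq Y\otimes\QQ^w$ such that, for all $Y'$ in the family,
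\[
\lambda w=\log p+O(1),\qquad
\lambda\dim\big(W\cap(Y'\otimes\QQ^w)\big)=\log|S\cap Y'(p)|+O(1).
\]
The implied constants do not depend on $p$ or $S$.
\end{prop}

\begin{proof}
Recall that a matrix with $N$ columns and rank $N$ over a discrete valuation ring $R$ has a kernel on $(\operatorname{Frac}(R)/R)^N$ whose length is the least valuation of an $N\times N$ minor.

The group $S$ is killed by $p^k-1$. Let $\ell$ be a prime dividing $p^k-1$, and identify the $\ell$-part of $\Fb_p^\times$ with $\QQ_\ell/\ZZ_\ell$. The $\ell$-part of $S$ is the kernel of a nonsingular $N\times N$ matrix $B$ over $\ZZ_\ell$. Let $B_{Y'}$ be an integer matrix of the projection $Y\to Y/Y'$. The $\ell$-part of $S\cap Y'(p)$ is the kernel of the matrix obtained by stacking $B$, $p\sigma-1$ and $B_{Y'}$.

Regard $p$ and the entries of $B$ as variables. Apply Lemma \ref{lem:val} to the maximal minors of these stacked matrices, and to $\Phi_e(p)$ for $e\mid k$. We obtain a matrix $B'$ and an element $\pi$ over $K[[t]]$, which replace $B$ and $p$. With $E=K((t))/K[[t]]$, put
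\[
M_\ell=\{m\in E:\pi^km=m\},\qquad
W_\ell=\{y\in Y\otimes E: B'y=0,\ \pi\sigma y=y\}.
\]
Since $\sigma^k=1$, we have $W_\ell\subseteq Y\otimes M_\ell$. View these as $\QQ$-spaces, with $\pi$ as the automorphism of $M_\ell$. After division by $b[K:\QQ]$, the dimensions of $W_\ell\cap(Y'\otimes M_\ell)$ and of $M_\ell[e]$ are within $c_\ell+\epsilon$ of $v_\ell(|S\cap Y'(p)|)$ and of $v_\ell(\Phi_e(p))$ respectively.

Take $\lfloor\log\ell/(\lambda b[K:\QQ])\rfloor$ copies of this pair, and sum over $\ell$ to obtain $W'\subseteq Y\otimes M$. The sum $\sum_\ell c_\ell\log\ell$ is finite. Choosing first $\epsilon$ and then $\lambda$ small enough, we get
\begin{align*}
\lambda\dim\big(W'\cap(Y'\otimes M)\big)&=\log|S\cap Y'(p)|+O(1),\\
\lambda\dim M[e]&=\log\Phi_e(p)+O(1)=\varphi(e)\log p+O(1).
\end{align*}
The least $w$ with $\dim M[e]\leq\varphi(e)w$ for all $e\mid k$ therefore satisfies $\lambda w=\log p+O(1)$. Lemma \ref{lem:port} gives $j:M\to\QQ^w$ which kills no nonzero $\pi$-stable subspace.

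View $y\in W'$ as a linear map $\operatorname{Hom}(Y,\QQ)\to M$. As $\pi\sigma y=y$, the image under $y$ of the annihilator of $Y'$ is $\pi$-stable, so $j$ kills it only if it is zero. Hence $(1\otimes j)y\in Y'\otimes\QQ^w$ if and only if $y\in Y'\otimes M$. The same argument with $Y'=0$ shows that $1\otimes j$ is injective on $W'$. Take $W=(1\otimes j)W'$.
\end{proof}

%
%
\section{Subgroups of $GL_d(\FF_p)$}
\label{sec:GL}

In this section, ``bounded'' means bounded in terms of $n$ and $d$. An algebraic subgroup of $GL_d(\Fb_p)$ has {\em bounded complexity} if it is the zero set of polynomials of bounded degree. Such a group has a bounded number of components. Identity components, intersections, normalizers and closed products of boundedly many such groups again have bounded complexity. An ultraproduct of such groups is an algebraic group, with the same dimension and number of components as almost all its factors (see \cite{BGT} for this standard formalism).

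We use two results of Nori \cite[Theorem B and Section 3]{Nori}.
\begin{itemize}
\item A connected linear algebraic group of dimension $a$ over $\FF_p$ has between $(p-1)^a$ and $(p+1)^a$ rational points.
\item Let $p$ be large in terms of $d$, and $H\leq GL_d(\FF_p)$. Let $H^+$ be generated by the elements $u\in H$ of order $p$, and let $\bU$ be the algebraic group generated by the corresponding groups $\{\exp(t\log u):t\in\Fb_p\}$. Then $H^+$ has bounded index in $\bU(\FF_p)$.
\end{itemize}

\begin{lem}\label{lem:envelope}
Let $p$ be large and $H\leq GL_d(\FF_p)$. There are a connected group $\bU$ and a torus $\bT$ normalizing it, both defined over $\FF_p$ and of bounded complexity, and a group $\widetilde H$ with
\[
\bU(\FF_p)\leq\widetilde H\leq(\bU\bT)(\FF_p),
\]
such that $H\cap\widetilde H$ has bounded index in both $H$ and $\widetilde H$.
\end{lem}

\begin{proof}
Take $\bU$ as above. It is a product of at most $2d^2$ of its generating one-parameter groups \cite[2.2]{Borel}, so it is connected and of bounded complexity.

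The normal subgroup $H^+$ contains a Sylow $p$-subgroup of $H$. By the Frattini argument and the Schur--Zassenhaus theorem, $H=H^+E_0$ with $|E_0|$ prime to $p$. The group $E_0$ lifts to characteristic zero, so by Jordan's theorem it has an abelian subgroup $E$ of bounded index.

The $\Fb_p$-span of $E$ is a commutative semisimple algebra. Its units form a torus over $\FF_p$, cut out in $GL_d$ by linear equations. The normalizer of $\bU$ in this torus contains $E$ and has bounded complexity. Let $\bT$ be its identity component, and $\widetilde H=\bU(\FF_p)(E\cap\bT)$. Then $H^+(E\cap\bT)$ has bounded index in $H$ and in $\widetilde H$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:GL}]
Taking preimages does not change $h$, so let $G\leq GL_d(\FF_p)$. Regard $G=G_0,G_1,\ldots,G_n$ as subgroups of $GL_d(\FF_p)$, with entropy vector $\tilde h$. Then $h(A)=\tilde h(A\cup\{0\})-\tilde h(\{0\})$, and this operation maps $\Lc_{n+1}$ into $\Lc_n$. We may thus assume that $G=GL_d(\FF_p)$.

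Suppose that $\dist(h,\Lc_n)\to\infty$ along a sequence of examples. Then $p\to\infty$. Replacing each $G_i$ by the group from Lemma \ref{lem:envelope} changes every $|G_A|$ by a bounded factor. So we may assume that
\[
\bU_i(\FF_p)\leq G_i\leq\bH_i(\FF_p),\qquad\bH_i=\bU_i\bT_i .
\]
Let $\bH_A$ be the identity component of $\bigcap_{i\in A}\bH_i$, with $\bH_\emptyset=GL_d$.

{\bf The limiting groups.} The ultraproduct $\Omega$ of the fields $\Fb_p$ is algebraically closed of characteristic zero. We keep the same names for the ultraproducts of our algebraic groups. Since $\bH_i/\bU_i$ is a torus, there are a lattice $Y_i$ and a surjective homomorphism $\psi_i:\bH_i\to Y_i\otimes\Omega^\times$ with kernel $\bU_i$. Put $Y=\bigoplus_iY_i$. The image of $\psi_A=(\psi_i)_{i\in A}$ on $\bH_A$ is a torus $Y_A\otimes\Omega^\times$, where $Y_A\subseteq\bigoplus_{i\in A}Y_i$ and $Y/Y_A$ is torsion-free. Let $a(A)$ be the dimension of the kernel of $\psi_A$ on $\bH_A$.

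The maps $x\mapsto x^p$ define an automorphism $\Fr$ of $\Omega$, which preserves all these groups. Thus $\Fr^{-1}\psi_i\Fr$ is another surjective algebraic homomorphism with kernel $\bU_i$. It equals $\sigma_i\psi_i$ for some $\sigma_i\in GL(Y_i)$, and each $Y_A$ is stable under $\sigma=\bigoplus\sigma_i$.

By \L o\'s's theorem, almost all the examples carry homomorphisms $\psi_i$ over $\Fb_p$ with the same kernels and images, the same $Y_A$ and $a(A)$, and with
\[
\psi_i(\Fr g)=p\,\sigma_i\psi_i(g).
\]
In any one example, the $\psi_i$ commute with a power of the Frobenius map. Hence $\sigma$ has finite order.

{\bf Counting.} Put $S_i=\psi_i(G_i)\leq Y_i(p)$ and $S=\prod_iS_i$. As $G_i$ contains $\bU_i(\FF_p)$, it is the full preimage of $S_i$ in $\bH_i(\FF_p)$. Consider
\[
\psi_A:\bH_A(\FF_p)\to Y_A(p).
\]
The target has order $|\det(p\sigma-1\mid Y_A)|$. Up to bounded factors, the source, the kernel and the target therefore have orders $p^{\dim\bH_A}$, $p^{a(A)}$ and $p^{\operatorname{rank}Y_A}$. So the image has bounded index. Since $G_A\cap\bH_A$ has bounded index in $G_A$, we find
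\begin{equation}\label{eq:count}
\log|G_A|=a(A)\log p+\log|S\cap Y_A(p)|+O(1).
\end{equation}

{\bf The subspaces.} Apply Proposition \ref{prop:torus} to $S$ and to the family consisting of $Y$ and the $Y_A$, and put $W_i=W\cap(Y_i\otimes\QQ^w)$. Both $\lambda\dim W$ and $\lambda\sum_i\dim W_i$ equal $\log|S|+O(1)$. The estimates of the proposition thus remain true if we replace $W$ by $\bigoplus_iW_i$.

Let $\hf_i$ be the Lie algebra of $\bH_i$ over $\Omega$. In $V=\mathfrak{gl}_d(\Omega)\otimes_\QQ\QQ^w$, define
\[
V_i=\{x\in\hf_i\otimes\QQ^w:\ (d\psi_i\otimes1)x\in\Omega\otimes W_i\}.
\]
In characteristic zero, $\bigcap_{i\in A}\hf_i$ is the Lie algebra of $\bH_A$, and $d\psi_A$ maps it onto $Y_A\otimes\Omega$ with a kernel of dimension $a(A)$. Hence
\[
\dim_\Omega V_A=a(A)w+\dim_\QQ\big(W\cap(Y_A\otimes\QQ^w)\big).
\]
Comparing with (\ref{eq:count}) gives $\lambda\dim V_A=\log|G_A|+O(1)$ for all $A$, including $A=\emptyset$. The constant is the same for almost all the examples, which contradicts $\dist(h,\Lc_n)\to\infty$.
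\end{proof}

%
%
\section{Solvable Groups of Power-Free Order}
\label{sec:solv}

Since the number of primes is now unbounded, we cannot afford a bounded error at each of them. The following example shows the exact construction in its simplest form.

\begin{exmp}
Let $G=\FF_q\rtimes C_p$ be non-abelian, so that $p<q$. Take $V=\QQ^{w_p}\oplus\QQ^{w_q}$ with $w_p/w_q$ close to $\log p/\log q$, and an injective linear map $j:\QQ^{w_p}\to\QQ^{w_q}$. Represent $\FF_q$ by the second summand, and its $q$ complements by the graphs of $aj$, for $q$ distinct rational numbers $a$. Dimensions of intersections are then nearly proportional to logarithms of orders of intersections.
\end{exmp}

Let $G,G_1,\ldots,G_n$ be as in Theorem \ref{thm:solv}. Until the last paragraph of this section, we assume that all primes dividing $|G|$ exceed a number $p_0$, which is large in terms of $n$ and $r$. The letters $p,q$ denote such primes.

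\subsection{Separating the Primes.}

\begin{lem}\label{lem:nilp}
The derived subgroup $G'$ is nilpotent.
\end{lem}

\begin{proof}
On each chief factor, $G$ induces an irreducible solvable linear group of degree at most $r$. By Mal'cev's theorem \cite[Chapter 3]{Wehrfritz}, such a group has an abelian normal subgroup of index bounded in terms of $r$. This index divides $|G|$ and is less than $p_0$, so it is $1$. Thus $G'$ centralizes every chief factor.
\end{proof}

Let $\pi_p:G\to\Gamma_p=G/O_{p'}(G)$ be the quotient by the largest normal subgroup of order prime to $p$. By Lemma \ref{lem:nilp}, $\Gamma_p'$ is a $p$-group. Hence
\[
\Gamma_p=P_p\rtimes T_p,
\]
with $P_p$ a $p$-group and $T_p$ abelian of order prime to $p$. We view $G$ as a subgroup of $\prod_p\Gamma_p$. If $H\leq G$, the Sylow $p$-subgroup of $H'$ maps onto $\pi_p(H)'$, and maps trivially to the other factors. Therefore
\begin{equation}\label{eq:derived}
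\prod_p\pi_p(H)'\leq H .
\end{equation}

For $p\neq q$, the $p$-part of the map $G\to T_q$ factors through $\Gamma_p$. Call its restriction $\theta_{pq}:P_p\to T_q$. It is invariant under conjugation by $T_p$. Put
\[
H_{p,A}=\bigcap_{i\in A}\pi_p(G_i),\qquad P_{p,A}=P_p\cap H_{p,A},
\]
and let $K_{p,A}$ be the image of $H_{p,A}$ in $T_p$. We write $i$ for $\{i\}$. Lifting elements of $P_{p,i}$ to $p$-elements of $G_i$ shows that
\begin{equation}\label{eq:theta}
\theta_{pq}(P_{p,i})\subseteq K_{q,i}.
\end{equation}

\begin{lem}\label{lem:ppart}
For $A\neq\emptyset$, the $p$-part of $|G_A|$ is the order of the group
\[
\{x\in P_{p,A}:\ \theta_{pq}(x)\in K_{q,A}\text{ for all }q\neq p\}.
\]
\end{lem}

\begin{proof}
We show that this group is $\pi_p(G_A)\cap P_p$, which it clearly contains. Let $x$ belong to it. For each $q\neq p$, choose a $p$-element $y_q\in H_{q,A}$ above $\theta_{pq}(x)$. Given $i\in A$, choose a $p$-element $g\in G_i$ with $\pi_p(g)=x$. Then $\pi_q(g)$ and $y_q$ are $p$-elements of $H_{q,i}$ in the same coset of the normal $q$-subgroup $P_{q,i}$. By Sylow's theorem they are conjugate under $P_{q,i}$, so they agree modulo $H_{q,i}'$. By (\ref{eq:derived}), the element $(x,(y_q)_q)$ lies in $G_i$. It does not depend on $i$, so it lies in $G_A$.
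\end{proof}

Chains of subgroups of $P_p$ have length at most $r$. So for each $p$ we can fix a set $Q(p)$ of primes $q\neq p$, with
\begin{equation}\label{eq:Q}
|Q(p)|\leq r2^n,
\end{equation}
such that Lemma \ref{lem:ppart} holds for every $A$ with $q$ restricted to $Q(p)$.

\subsection{One Prime at a Time.}
Fix $p$ and drop it from the subscripts. The group $P$ has class less than $p$. The Lazard correspondence \cite{Khukhro} therefore writes $P=\exp\pf$ for a Lie ring $\pf$, and matches subgroups with subrings and homomorphisms with homomorphisms. Let $P_i=\exp\pf_i$. By the Schur--Zassenhaus theorem,
\[
H_i=P_i\,u_iK_iu_i^{-1}\quad\text{for some }u_i\in P.
\]

Put $k=1$ if $G$ is supersolvable, and $k=r!$ otherwise. The eigenvalues of $T$ on the composition factors of $\pf$ then lie in $F=\FF_{p^k}$. Let $\Oc$ be the unramified extension of $\ZZ/p^r\ZZ$ with residue field $F$, and embed $F^\times$ in $\Oc^\times$ as the roots of unity of order prime to $p$. A hat denotes extension of scalars to $\Oc$, so that $\hat P=\exp\hat\pf$. Since $p\nmid|T|$, we have a weight decomposition
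\[
\hat\pf=\bigoplus_{\chi\in\Xi}\hat\pf_\chi,\qquad\Xi\subseteq\operatorname{Hom}(T,F^\times),\quad|\Xi|\leq r .
\]
The Frobenius automorphism of $\Oc$ permutes the summands by $\chi\mapsto\chi^p$.

Let $R_i$ be the set of $a\in\ZZ^\Xi$ with $\sum|a_\chi|\leq3$ such that $\prod\chi^{a_\chi}$ is trivial on $K_i$. For $A\neq\emptyset$, put $R_A=\bigcup_{i\in A}R_i$. A vector $(z_\chi)_{\chi\in\Xi}$ with entries in an abelian group {\em satisfies} $R_A$ if $\sum a_\chi z_\chi=0$ for all $a\in R_A$, in additive notation.

Let $D_A$ be the group of $t\in(F^\times)^\Xi$ which satisfy $R_A$, and let $t$ act on $\hat\pf_\chi$ by $t_\chi$. This is an automorphism, because $t_{\chi\chi'}=t_\chi t_{\chi'}$ whenever $\chi,\chi',\chi\chi'\in\Xi$. For $i\in A$, it is scalar on each weight space of $K_i$, so it preserves the $K_i$-stable subring $\Ad(u_i)^{-1}\hat\pf_i$.

For a subset $E$ of $D_A$ or of $T$, let $Z(E)$ be the set of $\chi\in\Xi$ such that $E$ acts trivially on $\hat\pf_\chi$. For $Z\subseteq\Xi$, put $C_Z=\exp\big(\bigoplus_{\chi\in Z}\hat\pf_\chi\big)$. The centralizer of $E$ in $\hat P$ is $C_{Z(E)}$. Call $Z$ {\em good} for $A$ if
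\[
\bigcap_{i\in A}\hat P_i\,u_i\,C_Z\neq\emptyset .
\]

\begin{lem}\label{lem:good}
For $A\neq\emptyset$ there is a good set $Z_A$, stable under $\chi\mapsto\chi^p$, such that:
\begin{enumerate}
\item for $t\in D_A$, the set $Z(t)$ is good if and only if it contains $Z_A$;
\item $K_A=\{t\in\bigcap_{i\in A}K_i:\ \chi(t)=1\text{ for all }\chi\in Z_A\}$.
\end{enumerate}
\end{lem}

\begin{proof}
In $\hat P\rtimes D_A$, consider the subgroups $J_i=\hat P_i\,u_iD_Au_i^{-1}$, $i\in A$. Let $E_0$ be the image of $\bigcap J_i$ in $D_A$. For $E\leq D_A$ and $u\in\hat P$, conjugacy of complements gives
\[
uEu^{-1}\leq J_i\iff u\in\hat P_i\,u_i\,C_{Z(E)}.
\]
By the Schur--Zassenhaus theorem, $E\leq E_0$ if and only if some $\hat P$-conjugate of $E$ lies in $\bigcap J_i$. So $E\leq E_0$ if and only if $Z(E)$ is good. Thus $Z_A=Z(E_0)$ is good, and (1) follows because supersets of good sets are good. The Frobenius automorphism fixes $u_i$ and preserves $\hat P_i$. Hence $\chi\mapsto\chi^p$ preserves goodness. It also preserves $R_A$, and therefore $D_A$, $E_0$ and $Z_A$.

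Now let $t\in\bigcap_{i\in A}K_i$, so that $(\chi(t))_\chi\in D_A$. The same argument in $\hat P\rtimes T$ shows that $Z(t)$ is good if and only if
\[
\hat Pt\cap\bigcap_{i\in A}\hat P_iH_i\neq\emptyset .
\]
The Galois group of $\Oc$ acts on this set, with fixed points $Pt\cap H_A$. If the set is nonempty, it is a coset of the $p$-group $\bigcap\hat P_i$. The Galois group has order $k$ prime to $p$, so it then has a fixed point, by Glauberman's lemma on coprime actions \cite[Lemma 3.24]{Isaacs}. Hence $Z(t)$ is good if and only if $t\in K_A$, and (2) follows from (1).
\end{proof}

Goodness can also be detected by derivations, where the condition becomes linear. For this we need the following standard normal form.

\begin{lem}\label{lem:normal}
Let $L$ be a finite-dimensional nilpotent Lie algebra in characteristic zero, and $\delta$ a diagonalizable derivation with kernel $L^\delta$. In the extension of $L$ by $\delta$, for every $y\in L$, the elements $u\in\exp L$ with $\delta+y\in\Ad(u)(\delta+L^\delta)$ form exactly one left coset of $\exp L^\delta$.
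\end{lem}

\begin{proof}
Let $\mathfrak z$ be the center. The kernel of $\delta$ on $L/\mathfrak z$ is the image of $L^\delta$. By induction on the class we may assume, after conjugating, that $y\in L^\delta+\mathfrak z$, and that all solutions lie in $\exp\mathfrak z\exp L^\delta$. For $z\in\mathfrak z$ we have $\Ad(\exp z)(\delta+L^\delta)=\delta-\delta(z)+L^\delta$. So $\exp z$ is a solution if and only if $y+\delta(z)\in L^\delta$. As $\delta$ is diagonalizable, such a $z$ exists and is unique modulo $\mathfrak z\cap L^\delta$.
\end{proof}

We restore the subscript $p$, and replace everything we need to know at $p$ by rational linear algebra.

\begin{prop}\label{prop:local}
If $p_0$ is large enough, then for each $p$ there are
\begin{itemize}
\item an integer $w_p\geq1$, and a $\QQ$-space $L_p$ with subspaces $L_{p,1},\ldots,L_{p,n}$;
\item for $q\in Q(p)$, a $\QQ$-space $M_{pq}$ with an automorphism $\sigma$, $\sigma^k=1$, and linear maps $\theta_{pq,\chi}:L_p\to M_{pq}$ for $\chi\in\Xi_q$;
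\item for $A\neq\emptyset$, a linear map $c_{p,A}:(\QQ^{w_p})^{\Xi_p}\to L_p$,
\end{itemize}
with the following properties, for all $A\neq\emptyset$. Here $L_{p,A}=\bigcap_{i\in A}L_{p,i}$.
\begin{itemize}
\item[(a)] We have $\theta_{pq,\chi^q}=\sigma\theta_{pq,\chi}$ and $\theta_{pq,\chi}\,c_{p,A}=0$. For $x\in L_{p,i}$, the vector $(\theta_{pq,\chi}x)_\chi$ satisfies $R_{q,i}$.
\item[(b)] We have $\dim M_{pq}[e]\leq w_p\,v_p(\Phi_e(q))$ for $e\mid k$, and $\dim L_p=w_p\,v_p(|G|)$. The space of $x\in L_{p,A}$ with $\theta_{pq,\chi}x=0$ for all $q\in Q(p)$ and $\chi\in Z_{q,A}$ has dimension $w_p\,v_p(|G_A|)$.
\item[(c)] Let $\delta\in(\QQ^{w_p})^{\Xi_p}$ satisfy $R_{p,A}$. The cosets $c_{p,i}(\delta)+L_{p,i}$, $i\in A$, have a common point if and only if $\delta$ vanishes on $Z_{p,A}$. In that case $c_{p,A}(\delta)$ is a common point.
\end{itemize}
\end{prop}

\begin{proof}
Otherwise there is a sequence of counterexamples $(G,G_1,\ldots,G_n,p)$ with $p_0\to\infty$. Let $\mu_q$ be the $p^r$-torsion subgroup of $\FF_{q^k}^\times$. Consider the discrete data: the number $k$, the sets $\Xi$ with their permutations and the sets $R_i,Z_A$ at $p$ and at the primes of $Q(p)$, the numbers $v_p(|G_A|)$, and the lengths of the kernels of $\Phi_e(q)$ on $\mu_q$. By (\ref{eq:Q}) they take finitely many values up to relabeling, so we may assume that they are constant.

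The ultraproduct of the rings $\Oc$ is a local ring with nilpotent maximal ideal and with a residue field $\kappa$ of characteristic zero. By Cohen's structure theorem it contains a field mapping isomorphically onto $\kappa$. An ultraproduct of $\Oc$-modules of length $a$ is thus a $\kappa$-space of dimension $a$. We construct the required system over $\kappa$, with $w_p=1$. Conditions (a)--(c) concern only dimensions and equalities of subspaces and maps. Lemma \ref{lem:descent} will then give the system over $\QQ$, for the same discrete data, which is a contradiction.

Let $L=L_p$ and $L_i=L_{p,i}$ be the ultraproducts of $\hat\pf$ and $\hat\pf_i$. Then $L=\bigoplus_{\chi\in\Xi_p}L_\chi$ is a nilpotent Lie algebra over $\kappa$, and $\exp L$ is the ultraproduct of the groups $\hat P$. Let $M_{pq}$ be the ultraproduct of $\mu_q\otimes\Oc$, with $\sigma$ acting as $q$. The group homomorphisms $\chi\circ\theta_{pq}:P_p\to\mu_q$ induce linear maps $\theta_{pq,\chi}$ which kill $[L,L]$. As they are $T_p$-invariant, they also kill the summands of nontrivial weight.

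Let $\delta\in\kappa^{\Xi_p}$ act on $L_\chi$ by $\delta_\chi$ if $\chi\neq1$, and by $0$ if $\chi=1$. (If $1\in\Xi_p$ and $\delta$ satisfies $R_{p,A}$, then $\delta_1=0$ anyway.) For $u=\exp z$, define
\[
c_u(\delta)=-\sum_{m\geq1}\frac{(\ad z)^{m-1}\,\delta(z)}{m!}.
\]
This is linear in $\delta$ and is killed by every $\theta_{pq,\chi}$. It equals $\Ad(u)\delta-\delta$ when $\delta$ is a derivation. Put $c_{p,i}=c_{u_i}$. For $|A|>1$, put $c_{p,A}=c_u$ for some $u\in\bigcap_{i\in A}\exp(L_i)\,u_i\,C_{Z_{p,A}}$, which exists because $Z_{p,A}$ is good. The rest of (a) follows from the definitions and (\ref{eq:theta}). Property (b) follows from Lemmas \ref{lem:ppart} and \ref{lem:good}(2), from (\ref{eq:theta}), and from the fact that $\mu_q$ is cyclic.

We turn to (c). If $\delta$ satisfies $R_{p,A}$, then, just as for $D_A$, it is a derivation and preserves $N_i=\Ad(u_i)^{-1}L_i$ for $i\in A$. The set
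\[
\delta+c_{p,i}(\delta)+L_i=\Ad(u_i)(\delta+N_i)
\]
is stable under $\Ad(\exp L_i)$. If $\delta$ vanishes on $Z_{p,A}$, then $C_{Z_{p,A}}$ fixes $\delta$. Hence $\delta+c_{p,A}(\delta)$ lies in all these sets.

Conversely, suppose that $\delta+y$ lies in all of them. Let $Z$ be the zero set of $\delta$, so that $\exp L^\delta=C_Z$. Lemma \ref{lem:normal} attaches to $y$ a coset $uC_Z$. The same lemma applied in $N_i$ shows that this coset meets $u_i\exp N_i=\exp(L_i)u_i$. So $u\in\exp(L_i)u_iC_Z$ for all $i\in A$, and $Z$ is good in almost all the examples. Applying a suitable $\QQ$-linear map $\kappa\to\QQ$ to $\delta$, we get an integer vector $(b_\chi)$ which satisfies $R_{p,A}$ and has zero set $Z$. For large $p$, the element $t=(2^{b_\chi})_\chi$ of $D_A\subseteq(F^\times)^{\Xi_p}$ has $Z(t)=Z$. By Lemma \ref{lem:good}(1), $Z$ contains $Z_{p,A}$.
\end{proof}

\subsection{Assembling the Primes.}
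For $e\mid k$, let $m_{q,e}$ be the largest divisor of $\Phi_e(q)$ all of whose prime factors $p$ divide $|G|$ and satisfy $q\in Q(p)$.

\begin{prop}\label{prop:global}
We have
\[
\dist(h,\Lc_n)\leq r\sum_q\sum_{e\mid k}\max\Big(0,\ \log\frac{m_{q,e}}{q^{\varphi(e)}}\Big).
\]
\end{prop}

\begin{proof}
Keep $G$ fixed and let $\lambda\to0$. Taking direct sums of copies in Proposition \ref{prop:local}, we arrange that $\lambda w_p\to\log p$ for every $p$. Put
\[
V=\bigoplus_pL_p,\qquad U_A=\bigoplus_pL_{p,A},\qquad M_q=\bigoplus_{p:\,q\in Q(p)}M_{pq}.
\]
The maps $\theta_{pq,\chi}$ combine to maps $\theta_{q,\chi}:V\to M_q$. Take $j_q:M_q\to\QQ^{w_q}$ and $M_q^0$ from Lemma \ref{lem:port}. For $x\in V$ and $A\neq\emptyset$, define
\[
\delta_q(x)=(j_q\theta_{q,\chi}x)_{\chi\in\Xi_q},\qquad
\gamma_A(x)=\big(c_{q,A}(\delta_q(x))\big)_q\in V .
\]
By (a), $\delta_q\gamma_A=0$, and so $\gamma_B\gamma_A=0$ for all $A,B$. Thus $1+\gamma_A$ is an automorphism of $V$, with inverse $1-\gamma_A$, which leaves each $\delta_q$ unchanged. Also by (a), $\delta_q(x)$ satisfies $R_{q,i}$ whenever $x\in U_i$. Our subspaces are
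\[
V_i=(1+\gamma_i)U_i .
\]

\begin{claim}
For $A\neq\emptyset$ we have $V_A=(1+\gamma_A)U_A^*$, where $U_A^*$ consists of the $x\in U_A$ such that $\delta_q(x)$ vanishes on $Z_{q,A}$ for every $q$.
\end{claim}

Let $x\in V_A$. Then $x-\gamma_ix\in U_i$ for $i\in A$. So $\delta_q(x)$ satisfies $R_{q,A}$, and the component $x_q$ is a common point of the cosets in (c). By (c), $\delta_q(x)$ vanishes on $Z_{q,A}$ and $x-\gamma_Ax\in U_A$. Hence $x-\gamma_Ax\in U_A^*$. Conversely, let $x\in U_A^*$ and $i\in A$. By (c), $\gamma_Ax-\gamma_ix\in U_i$. Thus $(1-\gamma_i)(1+\gamma_A)x=x+\gamma_Ax-\gamma_ix$ lies in $U_i$. This proves the claim.

As $Z_{q,A}$ is stable under $\chi\mapsto\chi^q$, the vectors $\theta_{q,\chi}x$ with $\chi\in Z_{q,A}$ span a $\sigma$-stable subspace of $M_q$. So $\delta_q(x)$ vanishes on $Z_{q,A}$ exactly when they all lie in $M_q^0$. The subspace of $U_A$ on which they are all zero, for all $q$, thus has codimension at most $r\sum_q\dim M_q^0$ in $U_A^*$. Its dimension is given by (b), and we obtain
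\[
0\leq\dim V_A-\sum_pw_p\,v_p(|G_A|)\leq r\sum_q\dim M_q^0 .
\]
For $A=\emptyset$ the middle term is zero. Finally, (b) gives $\lambda\dim M_q[e]\leq\log m_{q,e}+o(1)$. Multiply by $\lambda$, use the formula of Lemma \ref{lem:port}, and let $\lambda\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:solv}]
If $G$ is supersolvable, then $k=1$ and $m_{q,1}\leq q-1$. Proposition \ref{prop:global} gives $h\in\Lc_n$.

In general, $\Phi_e(q)\leq(q+1)^{\varphi(e)}<2q^{\varphi(e)}$, since $q>p_0$. The term indexed by $(q,e)$ in Proposition \ref{prop:global} is therefore at most $\varphi(e)/q$, and it is zero unless $m_{q,e}=\Phi_e(q)$. Fix $e$, and call $q$ exceptional when this equality holds.

\begin{claim}
The number of exceptional primes $q\leq x$ is $O(x/\log^2x)$, with a constant depending only on $n$ and $r$.
\end{claim}

If $q$ is exceptional and $\Phi_e(q)$ has a prime factor $p\leq\sqrt x$, then $q\in Q(p)$. By (\ref{eq:Q}) there are at most $r2^n\sqrt x$ such $q$. For the other $q>\sqrt x$, the number $q\Phi_e(q)$ has no prime factor up to $\sqrt x$. Let $\rho(\ell)$ be the number of roots of $X\Phi_e(X)$ modulo $\ell$. Brun's upper bound sieve \cite[Chapter 2]{HR} bounds the number of such integers $q\leq x$ by
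\[
O\Big(x\prod_{\ell\leq\sqrt x}\big(1-\rho(\ell)/\ell\big)\Big).
\]
We have $\rho(\ell)\geq1$ for all $\ell$, and $\rho(\ell)=1+\varphi(e)$ for $\ell\equiv1\pmod e$. By Mertens' theorem for arithmetic progressions, the product is $O(1/\log^2x)$. This proves the claim.

By partial summation, the sum of $1/q$ over the exceptional primes is $O(1/\log p_1)$. This proves the theorem when $p_1>p_0$.

It remains to allow $p_1\leq p_0$, where a constant bound is enough. Let $\widetilde G$ be a Hall subgroup of $G$ for the primes above $p_0$. Its index is at most $(p_0!)^r$, and so is the index of $G_A\cap\widetilde G$ in $G_A$. Hence $h$ is within $r\log(p_0!)$ of the entropy vector of the subgroups $G_i\cap\widetilde G$ of $\widetilde G$. That vector is zero or is covered by the previous case.
\end{proof}

%
%
\section{Group Violations}
\label{sec:viol}

\subsection{Families with Bounded Violations.}

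\begin{cor}\label{cor:ratio}
Fix a linear rank inequality and integers $d,f,r$. Its violation ratio is bounded on each of the following families:
\begin{enumerate}
\item the subgroups of $GL_d(\FF_{p^f})$ and $PGL_d(\FF_{p^f})$, over all primes $p$;
\item the finite subgroups of $GL_d(\mathbb{C})$;
\item the groups of order $p^aq^b$ with $a,b\leq r$, over all primes $p,q$;
\item the groups of odd order not divisible by the $(r+1)$th power of a prime.
\end{enumerate}
\end{cor}

\begin{proof}
The group $GL_d(\FF_{p^f})$ embeds in $GL_{df}(\FF_p)$. A finite $G\leq GL_d(\mathbb{C})$ embeds in $GL_d(\FF_p)$ for $p\equiv1\pmod{|G|}$. So Theorem \ref{thm:GL} gives (1) and (2). The groups in (3) and (4) are solvable, by the theorems of Burnside and of Feit and Thompson, and Theorem \ref{thm:solv} applies.
\end{proof}

In particular, no choice of subgroups of $PGL_2(\FF_p)$ makes the ratio unbounded, for the Ingleton inequality or for any inequality of \cite{DFZ}. We can also say exactly which part of the entropy region these families reach in the limit.

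\begin{cor}
Consider sequences of groups with $|G|\to\infty$ as in Theorem \ref{thm:GL}, with $d$ fixed along each sequence. The closed convex cone generated by the limits of $h/\log|G|$, over all such sequences and all $d$, is $\Lc_n$. The same holds for Theorem \ref{thm:solv}, with $r$ in place of $d$.
\end{cor}

\begin{proof}
The limits lie in $\Lc_n$ by the two theorems. Conversely, subspaces of $\QQ^a$ keep their intersection dimensions when reduced modulo a large prime $p$. The group $\FF_p^a$ has order $p^a$ and embeds in $GL_{a+1}(\FF_p)$.
\end{proof}

\subsection{The Role of the Hypotheses.}
The constants cannot be zero, nor independent of $d$ and $r$. Indeed, the $m$th direct power of the violator $S_4$ of \cite{MTO} has ratio $(4/3)^m$. It is solvable of order $2^{3m}3^m$, and embeds in $GL_{4m}(\FF_p)$ for every $p$.

Theorem \ref{thm:GL} does not extend to all finite fields with a constant independent of the degree. The Fano configuration in $\FF_2^3$ violates a rank inequality which holds in every odd characteristic \cite{BKL}, hence over $\QQ$. Its $m$th power lies in $GL_2(\FF_{2^{3m}})$, and the distance from its entropy vector to $\Lc_7$ grows linearly with $m$.

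We have not determined whether solvability can be dropped from Theorem \ref{thm:solv}. More generally, one may ask whether $\dist(h,\Lc_n)$ is bounded in terms of $n$ and $r$ for all finite groups whose subgroups are all generated by $r$ elements.

\end{document}
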